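# OPTIMAL GENERALIZATION BOUNDS FOR PARAMETERIZED GROUP EQUIVARIANT CONVOLUTIONAL NEURAL NETWORKS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Parameterized group equivariant CNNs (PG-CNNs) expand their filters in a fixed basis and learn the coefficients. The existing generalization bound for these networks has order at least $\sqrt{P\ln(nL\Lambda)/n}$, where $P$ counts the coefficients, $L$ is the depth, $n$ is the sample size and $\Lambda$ is a product of layer norms. Under the same hypotheses, we replace $P\ln(nL\Lambda)$ by
$$M\ln(eL\Lambda)+P\ln(1+m\Lambda^2/P),$$
where $M$ counts the learned *filters* and $m$ is the largest number of them in one layer. One further term appears, and it is absorbed once $m\ge\ln^2P$. Depth and norm therefore contribute additively, and the number of basis functions drops out when $\Lambda^2\le P/m$. For networks of constant width with $m\ge\max\{2,\ln^2P\}$, a lower bound matches this rate up to a universal constant. A version with operator norms removes a factor $L$ from the spectrally normalized PAC-Bayes bound.

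## 1 INTRODUCTION

Explaining why deep networks generalize is a central task of learning theory. Most uniform guarantees are of two kinds. Parameter-counting bounds depend weakly on the size of the weights, but charge for every weight (Lin & Zhang, 2019; Long & Sedghi, 2020). Norm-based bounds avoid this count, but typically multiply a product of layer norms by a power of the depth (Bartlett et al., 2017; Neyshabur et al., 2018).

Symmetry gives another way to limit capacity. A group equivariant CNN reuses each filter in several orientations (Cohen & Welling, 2016). To accommodate rotations that do not preserve the pixel grid, a PG-CNN writes each filter as a combination of continuous basis functions (Weiler et al., 2018; Xie et al., 2022).

Anonymous (2027, Theorems 4.3 and 4.4) proved a parameter-counting bound for PG-CNNs with bounded coefficients, arbitrary fixed Lipschitz nonlinearities and a bounded Lipschitz loss. With $C$ channels, $N$ basis functions and symmetry group $G$, it needs at least of order $LNC^2/|G|$ samples, even when the product of layer norms is a constant. That work gives no lower bound. We determine the worst-case behavior of the same class.

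- **A sharper bound under the same hypotheses.** For $\Lambda^2\le LNC$ and $C/|G|\ge\ln^2(LNC)$, a constant generalization gap needs only $O\big((L\ln(eL)+\Lambda^2)\,C/|G|\big)$ samples. This saves up to a factor $NC$. For larger $\Lambda$, the bound passes continuously to parameter counting.
- **A bound with operator norms.** The product of Euclidean norms can be replaced by a product of operator norms. The remaining dependence on depth is $\sqrt L$ up to logarithms, compared with $L^{3/2}$ in the spectrally normalized bounds.
- **Matching lower bounds.** Both bounds rest on a covering estimate of optimal order. The first bound is optimal up to a constant under the width condition above. The second is optimal up to one logarithm.

Section 2 discusses earlier work and Section 3 fixes the model. Section 4 states the results, and Section 5 concludes. The appendices contain all proofs.

## 2 RELATED WORK

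**Generalization of equivariant and convolutional networks.** Behboodi et al. (2022) give PAC-Bayes bounds for equivariant networks. Behboodi & Cesa (2024) give upper and lower bounds for one hidden layer, and an upper bound for deeper ReLU networks. Ledent et al. (2021) and Graf et al. (2022) adapt the covering method of Bartlett et al. (2017) to weight sharing. That method permits general nonlinearities. On Euclidean balls of weights, however, it gives $\widetilde O(\Lambda L^{3/2}\sqrt{m/n})$ even for fully connected layers. Ledent et al. (2025) interpolate between norms and parameter counts through Schatten quasi-norms.

**Width-free bounds.** For scalar outputs and entrywise activations, the width can be removed altogether (Golowich et al., 2018; Sellke, 2023; Magen & Shamir, 2023; Shamir, 2026). Those assumptions are stronger than ours, and we do not supersede these results. Theorem 4.4 shows that the width cannot be removed from the class studied here.

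**Techniques.** Golowich et al. (2018) observed that a deep network with a bounded product of Frobenius norms is either negligible or has layers close to rank one. Random unbiased compression of layers appears in Daniely & Granot (2019). Shamir (2026) charges its variance to the norm lost at each layer, so that the total telescopes. Lemma B.1 below is a version of that accounting. Li & Xu (2026) use the spectra of feature matrices to obtain pointwise bounds.

Our chaining lemma is a form of PAC-Bayesian chaining (Audibert & Bousquet, 2007). Appendix C adapts the classical fact that pointwise chaining avoids Dudley's logarithm on ellipsoids (Talagrand, 2014). The loss in our lower bound follows the packing constructions of Feldman (2016) and Magen & Shamir (2023). Our main additional step is a prior for which the *description length* of each layer also telescopes.

## 3 BACKGROUND

We write $\|\cdot\|$ for the Euclidean or Frobenius norm and $\ln_+=\max\{0,\ln\}$. The symbols $\lesssim$ and $\asymp$ hide universal constants only.

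### 3.1 Parameterized group equivariant convolutional neural networks

Layer $l$ has a finite group $G_l$, basis functions $\phi^l_1,\dots,\phi^l_{N_l}$ and $m_l$ learned filters. It maps $C_{l-1}$ channels to $C_l=m_l|G_l|$ channels. Let $\mathsf B^l_{t,g}$ be the matrix of convolution with the grid samples of $\phi_t^l(g^{-1}\cdot)$. The layer computes
$$y_{i,g}=\sum_{t=1}^{N_l}\sum_{j=1}^{C_{l-1}}(W_l)_{i,(t,j)}\,\mathsf B^l_{t,g}x_j,\qquad W_l\in\mathbb R^{m_l\times d_l},\quad d_l=N_lC_{l-1}.$$
Equivalently $y=W_l\Phi_l(x)$, where row $(t,j)$ of $\Phi_l(x)$ concatenates the responses $\mathsf B^l_{t,g}x_j$ over $g\in G_l$. Then $\|\Phi_l(x)\|\le\kappa_l\|x\|$, where
$$\kappa_l:=\Big\|\sum_{t,g}(\mathsf B^l_{t,g})^\top\mathsf B^l_{t,g}\Big\|_{\rm op}^{1/2}\ \le\ D_l:=\Big(\sum_{t,g}\|\mathsf B^l_{t,g}\|_{\rm op}^2\Big)^{1/2}.$$
Anonymous (2027) uses the constant $D_l$. Our upper bounds use only the linearity and the norm of $\Phi_l$. They therefore also hold when $g$ permutes the input channels.

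### 3.2 Function class and complexity parameters

Fix $c_l$-Lipschitz maps $\sigma_l$ with $\sigma_l(0)=0$. They need not act entrywise. A network computes $x^0=x$, $x^l=\sigma_l(W_l\Phi_l(x^{l-1}))$ and $F(x)=x^L$. Given $0<S_l\le B_l$, let $\mathcal F$ consist of the networks with
$$\|W_l\|\le B_l,\qquad \|W_l\|_{\rm op}\le S_l .$$
Put $\rho_l=B_l^2/S_l^2$. By lowering $B_l$, we may assume $\rho_l\le\min\{m_l,d_l\}$.

The class of Anonymous (2027, Theorem 4.4) is the case $S_l=B_l$, in which the second constraint is redundant. Theorem 4.3 of that paper has, in addition, $m_l=1$.

Define
$$P=\sum_lm_ld_l,\qquad m=\max_lm_l,\qquad M=\sum_lm_l\rho_l,\qquad A=m\Big(1+\sum_l(\rho_l-1)\Big),$$
$$\mathcal E(\Lambda)=M\ln(eL\Lambda)+P\ln\Big(1+\frac{A\Lambda^2}{P}\Big),\qquad\Lambda\ge1 .$$
When $S_l=B_l$, we have $A=m$, and $M$ is the number of learned filters.

The loss $\mathcal L$ takes values in $[0,1]$ and is $\alpha$-Lipschitz in its first argument. For an i.i.d. sample $(x_i,y_i)_{i\le n}$, set
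$$R=\Big(\sum_i\|x_i\|^2\Big)^{1/2},\qquad \Lambda=\max\Big\{1,\ \frac{\alpha R}{\sqrt n}\prod_lc_lS_l\kappa_l\Big\},$$
$$\operatorname{gap}(F)=\mathbb E\,\mathcal L(F(x),y)-\frac1n\sum_i\mathcal L(F(x_i),y_i).$$

## 4 MAIN RESULTS

### 4.1 Generalization bound for PG-CNNs

We begin with the covering number of the whole network.

**Lemma 4.1.** *For $0<\varepsilon\le1$, the set $\{(F(x_i))_{i\le n}:F\in\mathcal F\}$ has a Euclidean cover of radius $\varepsilon R\prod_lc_lS_l\kappa_l$ whose cardinality $\mathcal N$ satisfies $\ln\mathcal N\lesssim\mathcal E(1/\varepsilon)$.*

Dudley's integral would multiply the term $\Lambda\sqrt m$ by a logarithm. A finer argument gives our main theorem.

**Theorem 4.2.** *Let $S_l=B_l$ for all $l$. There is a universal constant $c_*$ such that, with probability at least $1-\delta$, every $F\in\mathcal F$ satisfies*
$$\operatorname{gap}(F)\le\frac{c_*}{\sqrt n}\left[\sqrt{M\ln(eL\Lambda)+P\ln\Big(1+\frac{m\Lambda^2}{P}\Big)}+\Lambda\ln_+\frac{P}{m\Lambda^2}\right]+3\sqrt{\frac{\ln(2/\delta)}{2n}} .$$
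*If $m\ge\ln^2(P/m)$, the second term in the bracket may be omitted.*

*Proof.* See Appendix B for Lemma 4.1 and Appendix C for Theorem 4.2. □

**Remark 1.** The leading term in Anonymous (2027) is $12\sqrt{P\Delta_0/n}$, where $\Delta_0=\ln(3\alpha\sqrt nLR\prod_lc_lB_lD_l)$. When $\Lambda>1$, we have $\Delta_0\ge\ln(3nL\Lambda)$. Our bracket is always $\lesssim\sqrt{P\ln(eL\Lambda)}$, because $m\le M\le P$ and $\ln u\le\sqrt u$. Thus the earlier bound follows up to a constant, with its $\ln n$ removed.

**Remark 2.** Suppose every layer has $C$ channels, $N$ basis functions and group $G$. Then
$$\mathcal E(\Lambda)\asymp\begin{cases}\dfrac{C}{|G|}\big(L\ln(eL)+\Lambda^2\big),&\Lambda^2\le LNC,\\[2mm] \dfrac{LNC^2}{|G|}\ln(e\Lambda),&\Lambda\ge LNC.\end{cases}$$
In the first regime, the dependence on $C$ is linear and the basis enters only through $\Lambda$. When each layer has a single learned filter, the bracket in Theorem 4.2 is $\lesssim\sqrt{L\ln(eL)}+\Lambda\ln(eP)$.

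### 4.2 Generalization bound with operator norms

**Theorem 4.3.** *For arbitrary $S_l\le B_l$, with probability at least $1-\delta$, every $F\in\mathcal F$ satisfies*
$$\operatorname{gap}(F)\le\frac{c_*}{\sqrt n}\left[\sqrt{\mathcal E(\Lambda)}+\Lambda\sqrt A\,\ln_+\frac{P}{A\Lambda^2}\right]+3\sqrt{\frac{\ln(2/\delta)}{2n}} .$$

*Proof.* See Appendix C. □

**Remark 3.** The bracket is $\lesssim\Lambda\sqrt{m\sum_l\rho_l}\,\ln(eP)$. Fully connected networks of width $m$ are the case of one pixel, one basis function and the trivial group. For them, Neyshabur et al. (2018) obtain $\Lambda L\sqrt{m\sum_l\rho_l}$ up to logarithms. Theorem 4.3 removes the factor $L$.

### 4.3 Matching lower bound

**Theorem 4.4.** *Let $G$ be a finite group of planar rotations and let $K$ be odd. Let $L,\rho\ge1$ and $m\ge2\rho$ be integers, and let $\Lambda\ge1$. There is a PG-CNN class with $K\times K$ kernels and*
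$$G_l=G,\quad N_l=K^2,\quad C_0=\dots=C_L=m|G|,\quad\rho_l=\rho,\quad\kappa_l=D_l,\quad c_lS_l\kappa_l=1,$$
*together with a $\Lambda$-Lipschitz loss in $[0,1]$ and a distribution with $\|x\|=1$, that has the following property. For every $n$, with probability at least $1/2$,*
$$\sup_{F\in\mathcal F}\operatorname{gap}(F)\gtrsim\min\Big\{1,\sqrt{\mathcal E(\Lambda)/n}\Big\}.$$

*Proof.* See Appendix D. □

**Remark 4.** For $\rho=1$, $m\ge\max\{2,\ln^2(P/m)\}$ and constant confidence, the worst-case gap therefore has exact order $\min\{1,\sqrt{\mathcal E(\Lambda)/n}\}$. The proof also shows that Lemma 4.1 has the right order for all $\varepsilon$ below a universal constant.

The example uses a fixed upsampling map as $\sigma_l$, and its grids grow with depth. Optimality thus refers to the hypotheses of Section 3, and is not claimed for the subclass of ReLU networks.

### 4.4 The Fourier basis

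Replacing $D_l$ by $\kappa_l$ can also reduce $\Lambda$ itself. For odd $K$, let $\mathcal Q=\{-\frac{K-1}2,\dots,\frac{K-1}2\}^2$. The basis of Xie et al. (2022) consists of $\Omega(p)\cos(2\pi\langle k,p\rangle/K)$ and $\Omega(p)\sin(2\pi\langle k,p\rangle/K)$ for $k\in\mathcal Q$, with a mask $|\Omega|\le1$. Filters are sampled on $\mathcal Q$.

**Proposition 4.5.** *For this basis, any finite $G_l\subset O(2)$, and zero or circular padding, $\kappa_l\lesssim\sqrt{|G_l|}\,K^2$.*

*Proof.* See Appendix E. □

The estimate in Anonymous (2027) is $D_l\le\sqrt{2|G_l|}\,K^3$. Proposition 4.5 saves a factor of order $K$ in every layer.

## 5 CONCLUSION

We determined the worst-case generalization gap of constant-width PG-CNNs with bounded coefficients, under a mild condition on the number of filters. It is governed by the number of filters when the norm product is moderate, and by the number of coefficients when that product is large. A logarithmic gap remains for very few filters per layer and for separate operator-norm constraints. We have not optimized the constants.

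## REFERENCES

Anonymous. Generalization bounds for parameterized group equivariant convolutional neural networks. Submission to *ICLR*, 2027.

J.-Y. Audibert and O. Bousquet. Combining PAC-Bayesian and generic chaining bounds. *JMLR*, 8:863–889, 2007.

P. Bartlett, D. Foster, and M. Telgarsky. Spectrally-normalized margin bounds for neural networks. *NeurIPS*, 2017.

A. Behboodi and G. Cesa. On the sample complexity of one hidden layer networks with equivariance, locality and weight sharing. arXiv:2411.14288, 2024.

A. Behboodi, G. Cesa, and T. Cohen. A PAC-Bayesian generalization bound for equivariant networks. *NeurIPS*, 2022.

T. Cohen and M. Welling. Group equivariant convolutional networks. *ICML*, 2016.

A. Daniely and E. Granot. Generalization bounds for neural networks via approximate description length. *NeurIPS*, 2019.

V. Feldman. Generalization of ERM in stochastic convex optimization: The dimension strikes back. *NeurIPS*, 2016.

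N. Golowich, A. Rakhlin, and O. Shamir. Size-independent sample complexity of neural networks. *COLT*, 2018.

F. Graf, S. Zeng, B. Rieck, M. Niethammer, and R. Kwitt. On measuring excess capacity in neural networks. *NeurIPS*, 2022.

A. Ledent, W. Mustafa, Y. Lei, and M. Kloft. Norm-based generalisation bounds for deep multi-class convolutional neural networks. *AAAI*, 2021.

A. Ledent, R. Alves, and Y. Lei. Generalization bounds for rank-sparse neural networks. arXiv:2510.21945, 2025.

S. Li and Y. Xu. Pointwise generalization in deep neural networks. arXiv:2605.18598, 2026.

S. Lin and J. Zhang. Generalization bounds for convolutional neural networks. arXiv:1910.01487, 2019.

P. Long and H. Sedghi. Generalization bounds for deep convolutional neural networks. *ICLR*, 2020.

R. Magen and O. Shamir. Initialization-dependent sample complexity of linear predictors and neural networks. arXiv:2305.16475, 2023.

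L. Mirsky. Symmetric gauge functions and unitarily invariant norms. *Quart. J. Math.*, 11:50–59, 1960.

M. Mohri, A. Rostamizadeh, and A. Talwalkar. *Foundations of Machine Learning*. MIT Press, 2018.

B. Neyshabur, S. Bhojanapalli, and N. Srebro. A PAC-Bayesian approach to spectrally-normalized margin bounds for neural networks. *ICLR*, 2018.

M. Sellke. On size-independent sample complexity of ReLU networks. arXiv:2306.01992, 2023.

O. Shamir. A sample complexity bound for deep neural networks with Frobenius and operator norm constraints. arXiv:2612.08890, 2026.

M. Talagrand. *Upper and Lower Bounds for Stochastic Processes*. Springer, 2014.

R. Vershynin. *High-Dimensional Probability*. Cambridge University Press, 2018.

M. Weiler, F. Hamprecht, and M. Storath. Learning steerable filters for rotation equivariant CNNs. *CVPR*, 2018.

Q. Xie, Q. Zhao, Z. Xu, and D. Meng. Fourier series expansion based filter parametrization for equivariant convolutions. *IEEE TPAMI*, 45(4):4537–4551, 2022.

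## A RADEMACHER COMPLEXITY AND CHAINING

Let $\epsilon_1,\dots,\epsilon_n$ be independent uniform signs. Put $\hat{\mathfrak R}=\frac1n\mathbb E_\epsilon\sup_F\sum_i\epsilon_i\mathcal L(F(x_i),y_i)$.

**Lemma A.1** (Mohri et al., 2018, Theorem 3.3). *With probability at least $1-\delta$, $\sup_F\operatorname{gap}(F)\le2\hat{\mathfrak R}+3\sqrt{\ln(2/\delta)/(2n)}$.*

For a probability measure $\pi$ on a Euclidean space and $s>0$, define
$$\mathcal I_s(z;\pi)=-\ln\int e^{-s^2\|z'-z\|^2}d\pi(z')=\min_Q\Big\{\mathrm{KL}(Q\|\pi)+s^2\,\mathbb E_{z'\sim Q}\|z'-z\|^2\Big\}.$$
The second equality is the Gibbs variational formula.

**Lemma A.2.** *Let $\ell$ be a $\Lambda$-Lipschitz map into the unit ball of $\mathbb R^n$, and let $s_j=2^js_0$. For any set $T$ and probability measures $\pi_j$,*
$$\mathbb E\sup_{z\in T}\langle\epsilon,\ell(z)\rangle\le\frac{s_0}{2\Lambda}+3\Lambda\sup_{z\in T}\sum_{j\ge0}\frac{\mathcal I_{s_j}(z;\pi_j)}{s_j}.$$

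*Proof.* Assume that the right side is finite. Put $a_j=s_j/\Lambda$, $h_0=\ell(z_0)$ and $h_j=\ell(z_j)-\ell(z_{j-1})$. Let $\Xi_j$ be the expectation of $\exp(a_j\langle\epsilon,h_j\rangle-a_j^2\|h_j\|^2/2)$ over independent $z_i\sim\pi_i$. Then $\mathbb E_\epsilon\Xi_j\le1$.

Fix $z\in T$ and write $I_j=\mathcal I_{s_j}(z;\pi_j)$. Now draw the $z_j$ independently from the minimizers $Q_j$. For $j\ge1$,
$$a_j^2\|h_j\|^2/2\le s_j^2\|z_j-z\|^2+4s_{j-1}^2\|z_{j-1}-z\|^2.$$
The variational formula therefore gives
$$\mathbb E_Q\langle\epsilon,h_0\rangle\le\frac{a_0}2+\frac{I_0+\ln\Xi_0}{a_0},\qquad \mathbb E_Q\langle\epsilon,h_j\rangle\le\frac{I_j+4I_{j-1}+\ln\Xi_j}{a_j}.$$
The left sides sum to $\langle\epsilon,\ell(z)\rangle$, since $\mathbb E_Q\|z_j-z\|^2\le I_j/s_j^2\to0$. Use $\ln\Xi_j\le\Xi_j-1$, take the supremum over $z$, and average over $\epsilon$. □

## B COVERING NUMBERS OF PG-CNNS

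### B.1 Model settings

Fix the sample, and concatenate the matrices $\Phi_l(x_i^{l-1})$ horizontally over $i$. Put $R_l=R\prod_{j\le l}c_jS_j\kappa_j$. We may assume $R_L>0$. Let $\Phi_{L+1}$ be the identity and $\kappa_{L+1}=1$. Replace $W_l$ by $W_l/S_l$, and set
$$X_l=\frac{\Phi_{l+1}(x^l)}{\kappa_{l+1}R_l},\qquad\psi_l(Z)=\frac{\Phi_{l+1}(\sigma_l(S_l\kappa_lR_{l-1}Z))}{\kappa_{l+1}R_l}.$$
Each $\psi_l$ is $1$-Lipschitz and fixes $0$, and
$$X_l=\psi_l(W_lX_{l-1}),\qquad\|X_0\|\le1,\qquad\|W_l\|_{\rm op}\le1,\qquad\|W_l\|^2\le\rho_l .$$
Let $T$ be the set of possible outputs $X_L$. For a scale $s\ge\sqrt M$, put
$$\gamma=\frac{M}{Ls^2}\le\frac1L,\qquad H=H(s)=\ln\frac e\gamma\ge1 .$$

We approximate a target network by a random one, with $Y_0=X_0$ and $Y_l=\psi_l(\widetilde W_lY_{l-1})$. A *code* for layer $l$ is a pair of conditional laws of $\widetilde W_l$, and possibly of auxiliary variables, given $Y_{l-1}$. The *prior* must not depend on the target. The *posterior* may depend on it.

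Conditionally on $Y_{l-1}$, let $\mathrm{KL}_l$ be the divergence of the posterior from the prior. Let $\overline W_l$ be the posterior mean, and put $\nu_l=\mathbb E\|(\widetilde W_l-\overline W_l)Y_{l-1}\|^2$. All expectations below are under the posteriors.

Let $\pi$ be the law of $Y_L$ under the priors. By the chain rule and data processing, the posterior law of $Y_L$ has divergence at most $\sum_l\mathbb E\,\mathrm{KL}_l$ from $\pi$. Also,
$$\mathbb E\big[\|Y_l-X_l\|^2\mid Y_{l-1}\big]\le\|\overline W_lY_{l-1}-W_lX_{l-1}\|^2+\nu_l .$$
Telescoping gives
$$\mathcal I_s(X_L;\pi)\le\sum_l\mathbb E\Big[\mathrm{KL}_l+s^2\nu_l+s^2\|\overline W_lY_{l-1}-W_lX_{l-1}\|^2-s^2\|Y_{l-1}-X_{l-1}\|^2\Big].\tag{1}$$

Our codes will always have $\|\overline W_l\|_{\rm op}\le1$. Within one layer, we drop the index and write $Y=Y_{l-1}$. The norm lost in that layer is measured by
$$\Theta=\frac{\|Y\|^2-\|\overline WY\|^2}{\|Y\|}\ge0,$$
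with $\Theta=0$ when $Y=0$.

**Lemma B.1.** *Suppose that $\nu\le\frac12\|Y\|\Theta+\frac3L\|Y\|^2$ in every layer. Then $\mathbb E\|Y_l\|^2\le e^3$ for all $l$, and $\sum_l\mathbb E\Theta_l\le31$.*

*Proof.* Conditionally on $Y_{l-1}=Y$,
$$\mathbb E\|Y_l\|^2\le\|\overline WY\|^2+\nu\le(1+3/L)\|Y\|^2-\tfrac12\|Y\|\Theta .$$
This proves the first claim. Since $\|Y_l\|\le\|Y\|/2+\|Y_l\|^2/(2\|Y\|)$, it also gives
$$\mathbb E\|Y_l\|\le\Big(1+\frac3{2L}\Big)\|Y\|-\frac\Theta4.$$
The last inequality is trivial for $Y=0$. Summing over layers yields $\frac14\sum_l\mathbb E\Theta_l\le1+\frac32e^{3/2}\le\frac{31}4$. □

### B.2 Codes for one layer

Let $p_1,\dots,p_d$ be a measurably chosen orthonormal basis of left singular vectors of $Y$, with singular values $\lambda_1\ge\dots\ge\lambda_d\ge0$. We code a matrix $V\in\mathbb R^{k\times d}$ through independent codes for the vectors $Vp_i$. We use two codes for a vector $w\in\mathbb R^k$.

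The *fine code* applies when $\|w\|\le1$. Its prior is $\mathsf N(0,I/k)$ and its posterior is $\mathsf N(w,\gamma I/k)$. Its total variance is $\gamma$, and its divergence is
$$\tfrac k2\big(\|w\|^2+\gamma-1+\ln(1/\gamma)\big)\le kH/2.$$

The *$\tau$-code in direction $p_i$* has prior $\mathsf N(0,\tau^2I)$ and posterior $\mathsf N(w,\tau^2I/(1+\chi_i))$, where $\chi_i=2s^2\tau^2\lambda_i^2$. Its contributions to $\nu$ and to $\mathrm{KL}+s^2\nu$ are, respectively,
$$\frac{k\tau^2\lambda_i^2}{1+\chi_i}=\frac{k}{2s^2}\,\frac{\chi_i}{1+\chi_i}\qquad\text{and}\qquad\frac{\|w\|^2}{2\tau^2}+\frac k2\ln(1+\chi_i).\tag{2}$$
We allow $\tau=0$ when $w=0$, at no cost.

**Lemma B.2.** *Let $\rho\ge1$, $\|\overline W\|_{\rm op}\le1$ and $\|\overline W\|^2\le\rho$. Let $V=O\overline W$ have $k$ rows, where $\|O\|_{\rm op}\le1$. For each $\beta>0$, there is a code with mean $V$, whose prior does not depend on $O$ or $\overline W$, such that*
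$$\nu\le\gamma\|Y\|^2+\tfrac18\|Y\|\Theta,$$
$$\mathrm{KL}+s^2\nu\le5k\rho H+s^2\gamma\|Y\|^2+2\beta\big(\Theta+(\rho-1)\|Y\|\big)+\frac{kd}2\ln\Big(1+\frac{s^2\Theta}{\beta d}\Big).$$

*Proof.* Put $h=\lceil\rho\rceil\le2\rho$ and $w_i=\|\overline Wp_i\|^2$. Then $\|Vp_i\|^2\le w_i\le1$ and $\sum_iw_i\le\rho$. Hence $\|\overline WY\|^2=\sum_iw_i\lambda_i^2\le\sum_{i\le h}\lambda_i^2$, and so
$$\sum_{i>h}\lambda_i^2\le\|Y\|\Theta.\tag{3}$$
For $i\ge2$ we have $\lambda_i^2\le\|Y\|^2/2$. Therefore
$$\tfrac12\|Y\|^2\sum_{i\ge2}w_i\le\sum_iw_i(\|Y\|^2-\lambda_i^2)\le(\rho-1)\|Y\|^2+\|Y\|\Theta.\tag{4}$$

Use the fine code for $i\le h$. These directions contribute at most $k\rho H$ to $\mathrm{KL}$ and at most $\gamma\|Y\|^2$ to $\nu$.

For $i>h$, use the $\tau$-code with $\tau^{-2}=2\beta\|Y\|+8k$. By (2) and (3), these directions contribute at most $\|Y\|\Theta/8$ to $\nu$. By (4),
$$\sum_{i>h}\frac{\|Vp_i\|^2}{2\tau^2}\le4k\rho+2\beta\big(\Theta+(\rho-1)\|Y\|\big).$$
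Finally, (3) gives $\sum_{i>h}\chi_i\le s^2\Theta/\beta$. Concavity of the logarithm bounds the remaining terms in (2). □

### B.3 The whole network

**Lemma B.3.** *For each $s\ge\sqrt M$, there is a probability measure $\pi_s$ such that*
$$\sup_{z\in T}\mathcal I_s(z;\pi_s)\lesssim MH(s)+P\ln\big(1+s\sqrt A/P\big).$$

*Proof.* Apply Lemma B.2 in every layer with $V=\overline W_l=W_l$ and a common $\beta$. Lemma B.1 applies. Since $\|W_l\|_{\rm op}\le1$, the last two terms of each summand in (1) have nonpositive sum. Jensen's inequality with weights $m_ld_l/P$ now gives
$$\mathcal I_s(z;\pi_s)\le5MH+e^3M+62\beta\frac Am+\frac P2\ln\Big(1+\frac{31ms^2}{\beta P}\Big).$$
Put $u=s\sqrt A/P$ and choose $\beta$ so that $\beta A/m=P\min\{1,u\}$. The last two terms become
$$62P\min\{1,u\}+\tfrac P2\ln\big(1+31\max\{u,u^2\}\big)\lesssim P\ln(1+u).\qquad\square$$

For $\Lambda\ge1$, write $\mathcal E=\mathcal E(\Lambda)\ge M$ and set
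$$s_j=2^j\Lambda\sqrt{\mathcal E},\qquad u_j=s_j\sqrt A/P,\qquad q=A\Lambda^2/P.$$
We have $M\ln(\mathcal E/M)\le\mathcal E$ and $1+u_0=1+\sqrt{q\mathcal E/P}\le(1+q)(1+\mathcal E/P)$. It follows that
$$MH(s_j)\le(3+2j)\mathcal E,\qquad P\ln(1+u_0)\le2\mathcal E.\tag{5}$$

**Proof of Lemma 4.1.** Take $\Lambda=1/\varepsilon$. By Lemma B.3, (5) and $\ln(1+u_j)\le2^j\ln(1+u_0)$, there is a universal $c$ with $\mathcal I_{s_j}(z;\pi_{s_j})\le c2^j\mathcal E$ on $T$. The ball of radius $\varepsilon/2$ around any $z\in T$ therefore has $\pi_{s_j}$-measure at least
$$e^{-c2^j\mathcal E}-e^{-4^{j-1}\mathcal E}.$$
For a sufficiently large universal $j$, this exceeds $\frac12e^{-c2^j\mathcal E}$. A subset of $T$ with pairwise distances greater than $\varepsilon$ thus has at most $2e^{c2^j\mathcal E}$ points. A maximal such subset is an $\varepsilon$-cover. Multiply it by $R_L$. □

## C PROOFS OF THE GENERALIZATION BOUNDS

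In Sections C.1 and C.2, assume $\rho_l=1$ for all $l$. Then $m\le M\le Lm$, so $H\ge1+\ln(s^2/m)$. Sums over $s$ run over a sequence $2^js_0$, $j\ge0$, with $s_0\ge\sqrt M$.

### C.1 A code whose cost is summable over scales

Fix a layer. Write $W=W_l$, $k=m_l$, $X=X_{l-1}$, $r=\|X\|\le1$ and $\Delta=X-Y$. Split off a top singular component of $W$:
$$W=auv^\top+E,\qquad u^\top E=0,\qquad Ev=0,\qquad b=\|E\|.$$
Here $u$ and $v$ are unit vectors, $a^2+b^2\le1$ and $\|E\|_{\rm op}^2\le1/2$. For every matrix $Z$,
$$a^2\|v^\top Z\|^2+\|EZ\|^2=\|WZ\|^2\le(1-b^2)\|Z\|^2.\tag{6}$$

Let $X=\sum_i\mu_i\xi_i\zeta_i^\top$ be a singular value decomposition in decreasing order. Put $\theta=r-\|WX\|$, so that $r^2-\|WX\|^2\le2r\theta$. We claim that
$$b^2r\le2\theta,\qquad\sum_{i\ge2}\mu_i^2\le2r\theta,\qquad\|EX\|^2\le4b^2r\theta.\tag{7}$$
The first inequality follows from (6), and the second from $\|WX\|\le\mu_1$. For the third, combine $\|EX\|\le b\|(I-vv^\top)X\|$ with $\|WX\|^2\le r^2-\frac12\|(I-vv^\top)X\|^2$.

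**Lemma C.1.** *At each scale $s$, there is a code for $E$ whose mean $\overline E$ satisfies $u^\top\overline E=0$ and $\|\overline E\|\le b$, and for which*
$$\|\overline EY\|^2\le\tfrac12\|EY\|^2+\tfrac12b^2\|Y\|^2,\qquad\nu_E\le b^2\|Y\|^2/128,\tag{8}$$
$$\mathrm{KL}_E+s^2\nu_E+s^2\|\overline EY-EX\|^2\le s^2\big(\|E\Delta\|^2+b^2\|\Delta\|^2\big)+25kH+\omega(s).\tag{9}$$
*The quantity $\omega(s)\ge0$ does not depend on $Y$, and $\sum_s\omega(s)/s\lesssim\sqrt m\,\theta$.*

*Proof.* The prior draws $J\in\{0,1,\dots\}$ with probability $2^{-J-1}$. If $J=0$, it sets $\widetilde E=0$. Otherwise, it draws $\widetilde Ep_i\sim\mathsf N(0,\tau_i^2I)$ independently, with $\tau_i^2=4^J\lambda_i^2/m$.

**Step 1: Coarse scales.** Suppose $sb^2r<256\sqrt m$. Let the posterior choose $J=0$, at cost $\ln2$, and put $\omega(s)=s^2\|EX\|^2$. Then (8) and (9) hold. If $br=0$, then $\omega=0$. Otherwise, these scales sum to at most $512\sqrt m/(b^2r)$. By (7), their contribution to $\sum_s\omega(s)/s$ is at most $2048\sqrt m\,\theta$.

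**Step 2: The posterior at the other scales.** Suppose $sb^2r\ge256\sqrt m$. Choose $J\ge1$ so that $\hat r=2^{-J}\in[r/2,r)$. This choice costs $\ln(2/\hat r)\le\ln(s/\sqrt m)\le H$. Put $t^2=\sqrt m\,\hat r/s$. Then
$$\tau_i^2=\frac{\lambda_i^2}{s^2t^4},\qquad\chi_i=\frac{2\lambda_i^4}{t^4},\qquad\frac m{t^2}\le\frac{s^2b^2}{128}.\tag{10}$$
Define
$$\Pi=\sum_{\mu_i>8t}\xi_i\xi_i^\top,\qquad V=E\Pi,\qquad\overline E=V\sum_{\lambda_i>t}p_ip_i^\top.$$
Use the $\tau_i$-code for $\overline Ep_i$. Clearly $u^\top\overline E=0$ and $\|\overline E\|\le b$.

The matrix $2\Pi-I$ is orthogonal, and $V=\frac12E+\frac12E(2\Pi-I)$. By convexity,
$$\|VZ\|^2\le\tfrac12\|EZ\|^2+\tfrac12b^2\|Z\|^2\quad\text{for every }Z.\tag{11}$$
Since $\|\overline EY\|\le\|VY\|$, the first part of (8) follows. For the second part, (2) and $\chi/(1+\chi)\le\sqrt\chi$ give $\nu_E\le m\|Y\|^2/(s^2t^2)$. Now apply (10).

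**Step 3: The cost at one scale.** Put
$$U=E\sum_{\mu_i>8t}\mu_i^{-1}\xi_i\zeta_i^\top,\qquad\eta_0=\|(E-V)X\|+t^2\|U\|,\qquad\eta=\eta_0+\frac{b\|\Delta\|}8 .$$
Then $V=UX^\top=UY^\top+U\Delta^\top$ and $\|U\Delta^\top\|\le b\|\Delta\|/(8t)$. The vectors $Y^\top p_i$ are orthogonal and have lengths $\lambda_i$. By the triangle inequality, both
$$t^2\Big(\sum_{\lambda_i>t}\frac{\|Vp_i\|^2}{\lambda_i^2}\Big)^{1/2}\qquad\text{and}\qquad\|(V-\overline E)Y\|=\Big(\sum_{\lambda_i\le t}\lambda_i^2\|Vp_i\|^2\Big)^{1/2}$$
are at most $t^2\|U\|+t\|U\Delta^\top\|$.

The first estimate gives $\sum_i\|\overline Ep_i\|^2/(2\tau_i^2)\le s^2\eta^2/2$. The second, with the identity
$$EX-\overline EY=(E-V)X+V\Delta+(V-\overline E)Y,$$
gives $\|EX-\overline EY\|\le\|V\Delta\|+\eta$. Using (11), we obtain
$$\begin{aligned}\sum_i\frac{\|\overline Ep_i\|^2}{2\tau_i^2}+s^2\|EX-\overline EY\|^2&\le s^2\big(\tfrac32\|V\Delta\|^2+\tfrac72\eta^2\big)\\&\le s^2\big(\|E\Delta\|^2+\tfrac78b^2\|\Delta\|^2+7\eta_0^2\big).\end{aligned}\tag{12}$$

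It remains to bound the logarithms in (2). Let $f(x)=\ln(1+2x^4)$. For $x,y\ge0$, we have $f(x+y)\le16f(x)+16f(y)$ and $f(y)\le2y^2$. The inequality of Mirsky (1960) states that $\sum_i(\lambda_i-\mu_i)^2\le\|\Delta\|^2$. With (10), these facts give
$$\frac k2\sum_if(\lambda_i/t)\le8k\sum_if(\mu_i/t)+\tfrac18s^2b^2\|\Delta\|^2.\tag{13}$$
Moreover, $f(\mu_1/t)\le\ln(1+8s^2/m)\le3H$. Adding (12), (13) and the cost of $J$ proves (9) with
$$\omega(s)=7s^2\eta_0^2+8m\sum_{i\ge2}f(\mu_i/t).$$

**Step 4: Summation over scales.** For $\mu_i>0$, let $y_i=\mu_i^2/t^2=s\mu_i^2/(\sqrt m\,\hat r)$. This number doubles when $s$ doubles. Let $\varphi(y)=y$ for $y\le64$, and $\varphi(y)=1/y$ otherwise. Then $\eta_0^2\le2t^2\sum_i\|E\xi_i\|^2\varphi(y_i)$, and hence
$$\frac{\omega(s)}s\le14\sqrt m\,\hat r\sum_i\|E\xi_i\|^2\varphi(y_i)+\frac{8\sqrt m}{\hat r}\sum_{i\ge2}\mu_i^2\,\frac{\ln(1+2y_i^2)}{y_i}.$$
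Both functions of $y_i$ are $\lesssim\min\{y_i,y_i^{-1/2}\}$. Their sums along a doubling sequence are therefore universally bounded. By (7), the scales of Step 2 contribute
$$\lesssim\sqrt m\Big(rb^2+\frac1r\sum_{i\ge2}\mu_i^2\Big)\lesssim\sqrt m\,\theta.\qquad\square$$

### C.2 The whole network

**Lemma C.2.** *There are probability measures $\pi_s'$ such that, for every $z\in T$,*
$$\mathcal I_s(z;\pi_s')\lesssim MH(s)+s+\omega_z(s),\qquad\text{where }\omega_z\ge0\text{ and }\sum_s\frac{\omega_z(s)}s\lesssim\sqrt m .$$

*Proof.* In each layer, take $\widetilde W=\tilde u\tilde v^\top+\widetilde E$, with three conditionally independent parts:

- $\tilde u$ is the fine code for $u$;
- $\widetilde E$ is the code of Lemma C.1;
- $\tilde v^\top$ is the code of Lemma B.2 for the single row $av^\top$, with $\rho=1$ and $\beta=s$.

The mean is $\overline W=auv^\top+\overline E$. It satisfies $\|\overline W\|\le1$ and $av^\top=u^\top\overline W$, so Lemma B.2 applies. It gives
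$$\nu_v\le\gamma\|Y\|^2+\tfrac18\|Y\|\Theta,\qquad\mathrm{KL}_v+s^2\nu_v\le5H+s^2\gamma\|Y\|^2+3s\Theta .$$
By independence,
$$\nu=(1+\gamma)\nu_v+\gamma a^2\|v^\top Y\|^2+\nu_E\le2\nu_v+\gamma\|Y\|^2+\nu_E .$$
By (6) and (8), $\|\overline WY\|^2\le(1-b^2/2)\|Y\|^2$. Thus $b^2\|Y\|^2\le2\|Y\|\Theta$ and $\nu_E\le\|Y\|\Theta/64$. The hypothesis of Lemma B.1 follows.

Next, orthogonality gives $\|\overline WY-WX\|^2=a^2\|v^\top\Delta\|^2+\|\overline EY-EX\|^2$. Combine this with (9), and apply (6) to $Z=\Delta$. The result is
$$\mathrm{KL}+s^2\nu+s^2\|\overline WY-WX\|^2-s^2\|\Delta\|^2\le36kH+3s^2\gamma\|Y\|^2+6s\Theta+\omega(s).$$
Insert this into (1) and use Lemma B.1. The first claim follows with $\omega_z=\sum_l\omega_l$. The second follows because $\theta_l\le\|X_{l-1}\|-\|X_l\|$, so that $\sum_l\theta_l\le1$. □

### C.3 Proofs of Theorems 4.2 and 4.3

If necessary, extend each $\mathcal L(\cdot,y_i)$ to an $\alpha$-Lipschitz function on the whole output space and clip it to $[0,1]$. The map
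$$\ell(z)=n^{-1/2}\big(\mathcal L(R_Lz_i,y_i)\big)_{i\le n}$$
is $\Lambda$-Lipschitz and takes values in the unit ball. Also, $\sqrt n\,\hat{\mathfrak R}=\mathbb E\sup_{z\in T}\langle\epsilon,\ell(z)\rangle$.

Apply Lemma A.2 with the scales of (5) and the measures of Lemma B.3. By (5), the term $s_0/(2\Lambda)$ and the terms $MH(s_j)$ contribute $O(\sqrt{\mathcal E})$. What remains is a constant multiple of
$$\Lambda\sum_j\frac{P\ln(1+u_j)}{s_j}=\Lambda\sqrt A\sum_j\frac{\ln(1+u_j)}{u_j}.\tag{14}$$

Suppose $q\ge1$. Then $P\ln2\le\mathcal E$, so (5) gives $P\ln(1+u_j)\le(2+j)\mathcal E$. Hence (14) is $O(\sqrt{\mathcal E})$.

Suppose $q<1$. Then $\mathcal E\ge A\Lambda^2\ln2$ and $u_0\ge q/2$. The indices with $u_j\ge1$ contribute $O(\Lambda\sqrt A)=O(\sqrt{\mathcal E})$ to (14). There are at most $2+\log_2(1/q)$ other indices, and each contributes at most $\Lambda\sqrt A$. With Lemma A.1, this proves Theorem 4.3.

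For Theorem 4.2, use the measures of Lemma C.2 at those other indices. Apart from the terms $MH(s_j)$ already counted, their total contribution is
$$\lesssim\Lambda\big(2+\log_2(1/q)\big)+\Lambda\sqrt m\ \lesssim\ \Lambda\ln(1/q)+\sqrt{\mathcal E}.$$
This gives the stated bound. If $m\ge\ln^2(P/m)$ and $q<1$, then $\Lambda\ln(1/q)\le\Lambda\sqrt m\lesssim\sqrt{\mathcal E}$. This proves the last assertion. □

## D PROOF OF THE LOWER BOUND

### D.1 Model settings

Put $C=m|G|$ and $d=K^2C$. Then $P=Lmd$, $M=Lm\rho$ and $A=m(1+L(\rho-1))$.

**Basis.** Let $G^\circ$ be the subgroup of $G$ consisting of rotations by multiples of $90^\circ$. Choose a set $\mathcal R$ of coset representatives, and write $g=h(g)r(g)$ with $h(g)\in G^\circ$ and $r(g)\in\mathcal R$.

For $t\in\mathcal Q$, choose a continuous $\phi_t$ that equals $1$ on $\{r^{-1}t:r\in\mathcal R\}$ and $0$ on the rest of the locally finite set $G\mathbb Z^2$. A rotation of finite order that maps a nonzero lattice point to a lattice point is a root of unity in $\mathbb Q(i)$. It is therefore a rotation by a multiple of $90^\circ$. Hence the samples of $\phi_t(g^{-1}\cdot)$ form the unit impulse at $h(g)t$.

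Thus $\mathsf B_{t,g}=\mathsf T_{h(g)t}$, where $\mathsf T$ denotes translation, and $\kappa_l=D_l=\kappa:=K\sqrt{|G|}$. When $G=G^\circ$, this is the ordinary pixel basis of a group convolution.

**Nonlinearity.** Let $x^*$ be a finitely supported image with $C$ channels and unit norm. In every layer, use
$$\sigma(y)=\sum_{p,i,g}y_{i,g}(p)\;\mathsf T_{wp}\,h(g)\,\mathsf T_{o(i,r(g))}\,x^* .$$
Choose the offsets $o(i,r)$ and the integer stride $w$ so that all these copies of $x^*$ are more than $2K$ apart. Then $\sigma$ is a linear isometry. It is $G^\circ$-equivariant and commutes with translations up to the stride. Take the grids large enough that no support reaches a boundary. Set $S_l=1/\kappa$ and $B_l=\sqrt\rho/\kappa$.

Translations and elements of $G^\circ$ permute the columns of $\Phi(x^*)$, and different copies occupy disjoint columns. Therefore
$$\Phi(\sigma y)\Phi(\sigma y')^\top=\kappa^2\langle y,y'\rangle\,\Gamma,\qquad\Gamma:=\kappa^{-2}\Phi(x^*)\Phi(x^*)^\top.$$
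In terms of normalized weights, induction on the layers gives
$$\langle F(x^*),F'(x^*)\rangle=\prod_l\operatorname{tr}(W_l\Gamma W_l'^\top).$$
We may thus identify $F(x^*)$ isometrically with $z=\bigotimes_lW_l\Gamma^{1/2}$.

**Attainable matrices $\Gamma$.** Let $\mathcal S$ be the closure of the set of matrices $\Gamma$ obtained as $x^*$ varies. It is convex, because two weighted images can be placed far apart.

Fix a channel and a frequency $\vartheta\in\frac{2\pi}K\mathcal Q$. Let $x^*$ be proportional to $\cos\langle\vartheta,p\rangle$ on a growing square in that channel. The corresponding block of $\Gamma$ converges to
$$\Big(\frac1{|G^\circ|K^2}\sum_{h\in G^\circ}\cos\langle\vartheta,h(t-t')\rangle\Big)_{t,t'\in\mathcal Q}.$$
By orthogonality of characters, this is an orthogonal projector divided by its rank. Its range is spanned by the frequencies in $\pm G^\circ\vartheta$. The rank is at most $4$, and equals $1$ for $\vartheta=0$.

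Over all channels and orbits, these projectors are mutually orthogonal and sum to $I_d$. Hence $\mathcal S$ contains:

1. $\Pi/\rho$, for some projector $\Pi$ of rank $\rho$;
2. for each $1\le k\le d-1$, a matrix $(1-\frac1{2L})\xi\xi^\top+\frac1{2Lk'}\Pi'$, where $\|\xi\|=1$, $\Pi'\xi=0$, and $\Pi'$ is a projector of rank $k'\in[k,4k]$.

Strict separation of finitely many outputs survives a small change in $\Gamma$. It is therefore enough to construct separated sets for $\Gamma\in\mathcal S$.

### D.2 Separated outputs

**Lemma D.1.** *Let $0<\eta\le\min\{k_1,k_2\}$. There is a distribution on $k_1\times k_2$ matrices with $\|Z\|^2\le\eta$ and $\|Z\|_{\rm op}\le\frac12$ whose independent copies satisfy*
$$\mathbb P\Big(\sum_{l=1}^L\|Z_l-Z_l'\|^2\le yL\eta\Big)\le(3000y)^{k_1k_2L/2}$$
*for all fixed matrices $Z_l'$ and all $y>0$.*

*Proof.* Start with independent centered Gaussian entries of variance $\eta/(256k_1k_2)$. A standard Gaussian matrix has expected operator norm at most $\sqrt{k_1}+\sqrt{k_2}$ (Vershynin, 2018, Theorem 7.3.1). So $\mathbb E\|Z\|_{\rm op}\le1/8$ and $\mathbb E\|Z\|^2=\eta/256$. By Markov's inequality, both constraints hold with probability at least $1/2$. Condition on this event.

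In dimension $N=k_1k_2L$, a ball of radius $\sqrt{uN}$ has standard Gaussian measure at most $(eu)^{N/2}$, by bounding the density. The required probability is therefore at most $2^L(256ey)^{N/2}\le(3000y)^{N/2}$. □

**Lemma D.2.** *For some $x^*$, there are outputs $z_1,\dots,z_{\mathcal N}$ with pairwise distances greater than $\varepsilon=10^{-4}/\Lambda$, where $\ln\mathcal N\ge\max\{4,\mathcal E(\Lambda)/16\}$.*

*Proof.* Suppose a probability measure on a set gives mass at most $p$ to every closed $\varepsilon$-ball centered in that set. Then a maximal separated subset has at least $1/p$ points. We apply this to two measures.

**Step 1: The term $M\ln(eL\Lambda)$.** Take $\Gamma=\Pi/\rho$. Draw $Z_l$ from Lemma D.1 with $k_1=m-\rho$ and $k_2=\eta=\rho$. Let $W_l$ vanish on $\ker\Pi$ and act on the range of $\Pi$ as
$$\begin{pmatrix}(I-Z_l^\top Z_l)^{1/2}\\ Z_l\end{pmatrix}.$$
This matrix has orthonormal columns. Thus $W_l$ is admissible, and $v_l=W_l\Gamma^{1/2}$ has unit norm. For any two such matrices, $\langle v_l,v_l'\rangle\ge\frac34-\frac14>0$. Hence $\|z-z'\|\le\varepsilon$ implies
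$$1-\frac{\varepsilon^2}2\le\prod_l\langle v_l,v_l'\rangle\le\exp\Big(-\frac12\sum_l\|v_l-v_l'\|^2\Big).$$
It follows that $\sum_l\|Z_l-Z_l'\|^2\le2\rho\varepsilon^2$. Lemma D.1 with $y=2\varepsilon^2/L$ gives
$$\ln\mathcal N\ge\tfrac14M\ln(10^4L\Lambda^2)\ge\max\{4,\tfrac14M\ln(eL\Lambda)\}.$$

**Step 2: The term $P\ln(1+A\Lambda^2/P)$.** Put $\zeta=A\Lambda^2/(mL)$. If $\zeta\le\rho$, this term is at most $M$, and Step 1 suffices.

Otherwise, let $k=\min\{d-1,\lfloor\zeta\rfloor\}\ge\rho$ and take the second matrix $\Gamma$ listed in Section D.1. Draw $Z_l$ from Lemma D.1 with
$$k_1=m-1,\qquad k_2=k,\qquad\eta=\rho-1+\frac1{2L}\ge\frac A{2mL}.$$
Embed $Z_l$ in rows $2,\dots,m$, acting on a $k$-dimensional subspace of the range of $\Pi'$. Then $W_l=(1-\frac1{2L})^{1/2}e_1\xi^\top+Z_l$ is admissible, and
$$W_l\Gamma^{1/2}=\Big(1-\frac1{2L}\Big)e_1\xi^\top+\frac{Z_l}{\sqrt{2Lk'}} .$$
The $2^L$ terms in the expansion of $z$ lie in mutually orthogonal subspaces. Keeping those with exactly one factor $Z_l$ gives
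$$\|z-z'\|^2\ge\frac1{32Lk}\sum_l\|Z_l-Z_l'\|^2 .$$
Apply Lemma D.1 with $y=32k\varepsilon^2/\eta$, for which $3000y\le k/(500\zeta)$. Since $\frac12\min\{d,\zeta\}\le k\le\min\{d,\zeta\}$, we obtain
$$\ln\mathcal N\ge\frac{mLk}4\ln\frac{500\zeta}k\ge\frac{mLd}8\ln\Big(1+\frac\zeta d\Big)=\frac P8\ln\Big(1+\frac{A\Lambda^2}P\Big).$$
Take the larger of the two separated sets. □

### D.3 Proof of Theorem 4.4

Let the input always be $x^*$, and let the label $y$ be uniform on $\{0,1\}^{\mathcal N}$. Define
$$\mathcal L(z,y)=\max_{a\le\mathcal N}\ y_a\big(10^{-4}-\Lambda\|z-z_a\|\big)_+ .$$
This loss is $\Lambda$-Lipschitz, lies in $[0,1]$, and satisfies $\mathcal L(z_a,y)=10^{-4}y_a$. The network with output $z_a$ thus has gap $10^{-4}\Sigma_a/(2n)$. Here $\Sigma_1,\dots,\Sigma_{\mathcal N}$ are independent sums of $n$ uniform signs.

Put $k=\min\{n,\lfloor\frac13\ln\mathcal N\rfloor\}\ge1$. Split the signs into $k$ blocks, each of size at least $n/(2k)$. By symmetry and the Paley–Zygmund inequality, a sum of $b$ signs is at least $\sqrt b/2$ with probability at least $3/32>e^{-3}$. Hence
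$$\mathbb P\big(\Sigma_a\ge\sqrt{nk/8}\big)\ge e^{-3k}\ge1/\mathcal N .$$
With probability at least $1-1/e$, this event occurs for some $a$. The corresponding gap is $\gtrsim\sqrt{k/n}\gtrsim\min\{1,\sqrt{\mathcal E(\Lambda)/n}\}$. □

## E THE CONSTANT $\kappa_l$ FOR THE FOURIER BASIS

**Proof of Proposition 4.5.** We use a standard large sieve argument. Fix $g\in G_l$ and an image patch $(a_p)_{p\in\mathcal Q}$. Put $y_p=g^{-1}p$ and $a_p'=\Omega(y_p)a_p$. The squared responses of all basis filters to this patch sum to
$$\sum_{k\in\mathcal Q}\Big|\sum_pa_p'e^{2\pi i\langle k,y_p\rangle/K}\Big|^2 .$$
Bound the indicator of $\mathcal Q$ by $e^{\pi/2}e^{-\pi\|k\|^2/K^2}$ on $\mathbb Z^2$. By Poisson summation, the sum is at most
$$e^{\pi/2}K^2\sum_{p,p'}a'_pa'_{p'}\sum_{v\in\mathbb Z^2}e^{-\pi\|y_p-y_{p'}+Kv\|^2}.$$
Since $\|y_p-y_{p'}\|\le\sqrt2K$, each exponential is at most
$$e^{-\pi(\|v\|-\sqrt2)_+^2/2}\;e^{-\pi\|y_p-y_{p'}+Kv\|^2/2}.$$
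The second factor has a bounded sum over $p'$, because the points $y_{p'}$ lie in a rotated unit lattice. The first factor has a bounded sum over $v$.

The symmetric matrix of the quadratic form therefore has bounded row sums, and the response energy is $\lesssim K^2\|a\|^2$. Each pixel occurs at most $K^2$ times among the patches. Summing over patches and over $g$ gives $\kappa_l^2\lesssim|G_l|K^4$. □
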